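\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title{A Hahn--Banach Theorem for Bishop--Phelps Cones in Real Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known criteria for separating two cones by a Bishop--Phelps cone require the convex hulls of their norm-bases to lie apart. We study when it suffices that the cones themselves lie apart. For each $\alpha\in[0,1)$ we introduce two conditions on pairs of points, $\alpha$-strong and $\alpha$-weak convexity, which both reduce to convexity for $\alpha=0$. In every real normed space, an $\alpha$-strongly convex cone is strictly separated by a Bishop--Phelps cone from each $\alpha$-weakly convex cone at positive angular distance, provided the convex hull of its norm-base has distance greater than $\alpha$ from the origin. For closed cones in a reflexive space, trivial intersection can replace positive distance. For separation with the parameter $\alpha$, neither class of cones can be enlarged. For locally uniformly rotund norms we determine all closed cones that have this separation property when the parameter is left free: they are the closed $\alpha$-weakly convex cones with pairwise disjoint open Bishop--Phelps subcones removed. We also obtain a separation theorem for sets, an intrinsic description of the Bishop--Phelps cones of a given norm, and criteria for both convexity conditions.
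\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46A22; 46B20; 52A01; 90C29; 90C48

\section{Introduction}

Nonconvex vector optimization often requires a cone $K$ in a real normed space $E$ to be separated from a nonconvex cone $A$. Following Kasimbeyli \cite{Kas}, one replaces half-spaces by the cones
$$C(x^*,\beta):=\{x\in E\mid x^*(x)\ge\beta\|x\|\},\qquad \|x^*\|_*>\beta>0,$$
of Bishop and Phelps \cite{BP}. Such a cone $C$ \emph{strictly separates} $K$ from $A$ if
$$K\setminus\{0\}\subseteq\inte C\quad\text{and}\quad A\cap C=\{0\}.$$

Write $B_K$ for the set of unit vectors of $K$. Under a weak compactness assumption, G\"unther, Khazayel and Tammer \cite[Th.~5.2]{GKT} characterize a uniform version of strict separation by the condition
\begin{equation}\label{eq:hulls}
\cl\conv(B_K)\cap\cl\conv(B_A\cup\{0\})=\emptyset .
\end{equation}
Conditions of the same kind in general normed spaces, and symmetric variants, are studied in \cite{GMP,GGMT}. Finite unions of separating cones are treated in \cite{GM}.

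Condition \eqref{eq:hulls} concerns the pair of cones, and essentially says that a hyperplane separates their norm-bases. The Hahn--Banach theorem has a different form. It assumes a property of each set on its own, tested on pairs of points, and then asks only that the sets lie apart. A result of this form is proved in \cite[Th.~5.3]{GKT} for convex $A$, where a hyperplane already separates the cones. For nonconvex $A$ that result fails even in the plane \cite[Ex.~5.2]{GKT}. This raises the question of which notions of convexity belong to Bishop--Phelps separation.

Our answer uses, for $\alpha\in[0,1)$, the \emph{spindle}
\begin{equation}\label{eq:spindle}
\Sp_\alpha(x,y):=\{c\in E\mid \|x+y-c\|\le\alpha(\|x\|+\|y\|-\|c\|)\}.
\end{equation}
We call a cone
\begin{itemize}
\item \emph{$\alpha$-strongly convex} if it contains the spindle of any two of its points;
\item \emph{$\alpha$-weakly convex} if it has distance zero from the spindle of any two of its points.
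\end{itemize}
The word ``weakly'' does not refer to the weak topology here. For closed cones and $\alpha=0$, both notions are ordinary convexity. For $\alpha>0$, weakly convex cones can be far from convex. Examples are the conic neighbourhoods of subspaces and, for suitable $\alpha$, the operators of rank at most one in a reflexive Schatten class.

Let $\KK_\alpha$ be the class of closed, $\alpha$-strongly convex cones $K\neq\{0\}$ with $\dist(0,\conv B_K)>\alpha$. The class $\KK_0$ consists of the closed, convex, well-based cones. Our main results are the following.
\begin{itemize}
\item In every normed space, if $K\in\KK_\alpha$, $A$ is $\alpha$-weakly convex and $\dist(B_K,A)>0$, then some $x^*$ of norm one satisfies
\begin{equation}\label{eq:sep}
\inf_{k\in B_K}x^*(k)>\alpha\ge\sup_{a\in B_A}x^*(a).
\end{equation}
This gives \eqref{eq:hulls} and strict separation. If $E$ is reflexive and $A$ is closed, then $K\cap A=\{0\}$ can replace the distance condition (Theorem~\ref{th:main}).
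\item In every normed space, each of the two classes is the largest one for which \eqref{eq:sep} can be achieved against all members of the other at positive distance (Theorem~\ref{th:exact}).
\item Let the norm be locally uniformly rotund. A closed cone can be strictly separated by \emph{some} Bishop--Phelps cone from every $K\in\KK_\alpha$ at positive distance if and only if it is a closed $\alpha$-weakly convex cone with pairwise disjoint open Bishop--Phelps subcones removed (Theorem~\ref{th:class}).
\end{itemize}
For $\alpha=0$, the last result describes exactly how far convexity of $A$ can be relaxed when $K$ ranges over all closed, convex, well-based cones at positive distance.

The idea of pairing a strong with a weak two-point condition is due to Vial \cite{Vial}, who separated subsets of Euclidean space by a sphere. Balashov and Ivanov \cite{BI} developed this theory in Banach spaces. Separation by balls depends on the geometry of the norm and fails already in $\ell_1^3$ (Example~\ref{ex:ball}). The new phenomenon is that Bishop--Phelps cones have such a theory for \emph{every} norm. The reason is Lemma~\ref{lem:key}, which passes from two points to any number of points.

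Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:sets} treats strong and weak convexity for general sets and proves a separation theorem without cone structure, a goal named in \cite[Sec.~6]{GKT}. Section~\ref{sec:cones} specializes to cones, and Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:crit} gives criteria for checking the hypotheses, and Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prel}

\subsection{Cones and their Norm-Bases}

Throughout, $E$ is a real normed space of dimension at least two and $\alpha\in[0,1)$. The closed unit balls of $E$ and $E^*$ are $\B$ and $\B^*$. For $x\ne0$ we fix $j_x\in\B^*$ with $j_x(x)=\|x\|$. The norm is \emph{locally uniformly rotund} if, for unit vectors $z$ and $z_n$, the convergence $\|z+z_n\|\to2$ implies $z_n\to z$. Such a norm is strictly convex. Uniformly convex norms are locally uniformly rotund, as are strictly convex norms in finite dimension.

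A \emph{cone} is a set $K$ with $0\in K=\R_+K$. For nonzero cones $K$ and $A$ put
$$S_K:=\conv B_K,\qquad S_A^0:=\conv(B_A\cup\{0\}),$$
$$m(K):=\dist(0,S_K),\qquad d(K,A):=\dist(B_K,A).$$
We use the notation $C(x^*,\beta)$ for all $x^*\in E^*$ and $\beta\ge0$, and define $C_>(x^*,\beta)$ by the strict inequality. If $\|x^*\|_*>\beta$, then $C_>(x^*,\beta)$ is the interior of $C(x^*,\beta)$ and is dense in it. If moreover $\beta>0$, we call it an \emph{open Bishop--Phelps cone}. Our $K$ corresponds to $-K$ in \cite{GKT}.

\begin{lemma}\label{lem:easy}
Let $K,A$ be nonzero cones, and let $x^*\in\B^*$ satisfy \eqref{eq:sep}. Then $m(K)>\alpha$, $d(K,A)>0$, and \eqref{eq:hulls} holds. Moreover, $C(x^*,\beta)$ strictly separates $K$ from $A$ whenever $\alpha<\beta<\inf_{B_K}x^*$.
\end{lemma}

\begin{proof}
The function $x^*-\alpha\|\cdot\|$ is $2$-Lipschitz, is nonpositive on $A$, and has a positive infimum on $B_K$. Hence $d(K,A)>0$. The other assertions are immediate.
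\end{proof}

\subsection{Classical Tools}

Besides the Hahn--Banach and Krein--Milman theorems, we use three standard facts.
\begin{itemize}
\item \emph{Milman's theorem.} If the closed convex hull of a weakly compact set is weakly compact, then its extreme points belong to that set.
\item \emph{The minimax theorem} \cite{Fan}. If $D\subseteq E^*$ is nonempty, convex and weak$^*$ compact, and $S\subseteq E$ is nonempty and convex, then
$$\min_{y^*\in D}\sup_{x\in S}y^*(x)=\sup_{x\in S}\min_{y^*\in D}y^*(x).$$
\item \emph{Ekeland's principle} \cite{Eke}. Let $\Phi$ be continuous and bounded below on a complete metric space $(X,\rho)$, let $u_0\in X$ and $\varepsilon>0$. Then some $u\in X$ satisfies $\Phi(u)\le\Phi(u_0)$ and $\Phi\ge\Phi(u)-\varepsilon\rho(\cdot,u)$.
\end{itemize}

\section{Properties of Strongly and Weakly Convex Sets}\label{sec:sets}

In this section $f:E\to\R$ is convex and $\alpha$-Lipschitz. For $x\in E$, $t\ge f(x)$ and a nonempty set $\Omega\subseteq E$, put
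$$Q(x,t):=\{c\in E\mid\|x-c\|+f(c)\le t\},\qquad N_\Omega(x):=\inf_{c\in\Omega}\big(\|x-c\|+f(c)\big).$$
The set $Q(x,t)$ is closed and convex, and it contains $x$. The function $N_\Omega$ is the Pasch--Hausdorff envelope of $f|_\Omega$. It is $1$-Lipschitz and satisfies $N_\Omega\ge f$, with equality on $\Omega$.

If $c\notin Q(x,t)$, the segment $[x,c]$ contains a point $c'$ with $\|x-c'\|+f(c')=t$. Since $\|x-c\|=\|x-c'\|+\|c'-c\|$, we obtain
\begin{equation}\label{eq:dist}
\|x-c\|+f(c)\ge t+(1-\alpha)\dist(c,Q(x,t))\qquad\text{for }c\notin Q(x,t).
\end{equation}

\begin{definition}
The \emph{spindles} of $x,y\in E$ are the sets
$$Q\big((1-\lambda)x+\lambda y,\ (1-\lambda)f(x)+\lambda f(y)\big),\qquad\lambda\in[0,1].$$
A nonempty set $\Omega$ is \emph{$f$-strongly convex} if it contains every spindle of any two of its points. It is \emph{$f$-weakly convex} if it has distance zero from every such spindle.
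\end{definition}

\begin{lemma}\label{lem:env}
For a nonempty set $\Omega\subseteq E$, the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $\Omega$ is $f$-weakly convex.
\item[$2^\circ$] $N_\Omega((1-\lambda)a+\lambda b)\le(1-\lambda)f(a)+\lambda f(b)$ for all $a,b\in\Omega$ and $\lambda\in[0,1]$.
\item[$3^\circ$] $N_\Omega$ is convex.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:dist} and Lipschitz continuity, $\dist(Q(x,t),\Omega)=0$ if and only if $N_\Omega(x)\le t$. This gives $1^\circ\Leftrightarrow2^\circ$. Since $N_\Omega=f$ on $\Omega$, we have $3^\circ\Rightarrow2^\circ$. If $2^\circ$ holds, then for $x,y\in E$ and $a,b\in\Omega$ the Lipschitz property gives
$$N_\Omega((1-\lambda)x+\lambda y)\le(1-\lambda)\big(\|x-a\|+f(a)\big)+\lambda\big(\|y-b\|+f(b)\big).$$
Taking infima over $a$ and $b$ proves $3^\circ$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:key}
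If $\Omega$ is $f$-strongly convex, then
$$Q(x,t)\subseteq\Omega\qquad\text{for all }(x,t)\in\conv\{(y,f(y))\mid y\in\Omega\}.$$
\end{lemma}

\begin{proof}
We use induction on the length of a convex combination. For $y\in\Omega$ we have $Q(y,f(y))=\{y\}$. Now suppose that $t\ge f(x)$ and $Q(x,t)\subseteq\Omega$. Let $y\in\Omega$, $\lambda\in(0,1)$ and
$$c\in Q\big((1-\lambda)x+\lambda y,\ (1-\lambda)t+\lambda f(y)\big).$$
We must show that $c\in\Omega$.

Define $w$ by $(1-\lambda)x+\lambda y-c=(1-\lambda)w$. Let $s$ be the largest number in $[0,1]$ for which $z:=x-sw$ belongs to $Q(x,t)$. Then $z\in\Omega$ and
$$(1-\lambda)z+\lambda y-c=(1-\lambda)(1-s)w .$$
If $s=1$, then $c=(1-\lambda)z+\lambda y$, and this point lies in a spindle of $z$ and $y$ because $f$ is convex. If $s<1$, then $s\|w\|+f(z)=t$, and therefore
\begin{align*}
\|(1-\lambda)z+\lambda y-c\|+f(c)&=\big[(1-\lambda)\|w\|+f(c)\big]-(1-\lambda)s\|w\|\\
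&\le(1-\lambda)(t-s\|w\|)+\lambda f(y)\\
&=(1-\lambda)f(z)+\lambda f(y).
\end{align*}
Again $c$ lies in a spindle of $z$ and $y$. In both cases $c\in\Omega$.
\end{proof}

\begin{proposition}\label{prop:sand}
Let $\Omega$ be $f$-weakly convex. Let $\Gamma\subseteq E\times\R$ be nonempty and convex, and assume that
$$\gamma:=\inf\{N_\Omega(x)-t\mid(x,t)\in\Gamma\}>-\infty .$$
Then there are $x^*\in\B^*$ and $r\in\R$ such that
$$x^*+r\le N_\Omega\ \text{ on }E\qquad\text{and}\qquad x^*(x)+r\ge t+\gamma\ \text{ for }(x,t)\in\Gamma .$$
If the projection of $\Gamma$ to $E$ has positive distance from $\Omega$, then $\|x^*\|_*=1$.
\end{proposition}

\begin{proof}
The set $\{(x,t)\mid t>N_\Omega(x)\}$ is open, is convex by Lemma~\ref{lem:env}, and misses $\Gamma+(0,\gamma)$. It projects onto $E$, so a closed hyperplane separating the two sets is the graph of a function $x^*+r$. Since $N_\Omega$ is $1$-Lipschitz, $x^*\in\B^*$.

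For $\varepsilon>0$ choose $(x,t)\in\Gamma$ and $c\in\Omega$ with $\|x-c\|+f(c)\le t+\gamma+\varepsilon$. Then
$$x^*(x-c)\ge t+\gamma-f(c)\ge\|x-c\|-\varepsilon .$$
If $\|x-c\|$ is bounded away from zero, letting $\varepsilon\downarrow0$ gives $\|x^*\|_*=1$.
\end{proof}

\begin{theorem}\label{th:sets}
Let $\Omega^1$ be $f$-strongly convex and $\Omega^2$ be $f$-weakly convex, with $d:=\dist(\Omega^1,\Omega^2)>0$. Then some $x^*$ of norm one satisfies
$$\inf_{\Omega^1}\,(x^*-f)\ \ge\ \sup_{\Omega^2}\,(x^*-f)+(1-\alpha)d .$$
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sand} to $\Omega^2$ and to the convex hull $\Gamma$ of the graph of $f|_{\Omega^1}$. By Lemma~\ref{lem:key} and \eqref{eq:dist}, the set $\Gamma$ projects into $\Omega^1$ and $\gamma\ge(1-\alpha)d$.
\end{proof}

For $f=0$, this is the classical separation of convex sets with a margin equal to their distance. For $f=\alpha\|\cdot-x_0\|$, it separates sets by a level set of a normlinear function with vertex $x_0$.

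\begin{example}[related to the works \cite{Vial,BI,LNT}]\label{ex:ball}
The corresponding statement for balls fails for general norms. In $\ell_1^3$, the segment $[e_2,e_3]=\B\cap(e_2+e_3+\B)$ is an intersection of unit balls. It has positive distance from the half-space $H:=\{x\mid 2x_1+x_2+x_3\le0\}$. If a ball $z+r\B$ contains the segment, then
$$2r\ge\|z-e_2\|+\|z-e_3\|\ge2z_1+z_2+z_3 ,$$
so its point $z-re_1$ lies in $H$. Thus no ball contains the segment and misses $H$. For spindles defined by balls, the two-point and many-point notions of convexity also differ in general \cite{LNT}, in contrast with Lemma~\ref{lem:key}.
\end{example}

\section{Strongly and Weakly Convex Cones}\label{sec:cones}

From now on $f=\alpha\|\cdot\|$. By homogeneity, the spindles of points of a cone are the sets \eqref{eq:spindle} with $x,y$ in the cone. We thus recover the notions of the Introduction. For a cone $A$, the function $N_A$ is positively homogeneous and
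$$\alpha\|\cdot\|\le N_A\le\|\cdot\| .$$
By Lemma~\ref{lem:env}, $A$ is $\alpha$-weakly convex if and only if $N_A$ is sublinear, and if and only if
\begin{equation}\label{eq:weak}
N_A(a+b)\le\alpha(\|a\|+\|b\|)\qquad\text{for all }a,b\in A .
\end{equation}
Convex cones are $\alpha$-weakly convex, and rays belong to $\KK_\alpha$.

\begin{lemma}\label{lem:examples}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] Every intersection of cones $C(x^*,\beta)$ with $x^*\in\B^*$ and $\beta\ge\alpha$ is $\alpha$-strongly convex.
\item[$2^\circ$] For every convex cone $L$, the cone $L_\alpha:=\{x\mid\dist(x,L)\le\alpha\|x\|\}$ is $\alpha$-weakly convex. In particular, so is $E\setminus C_>(x^*,\alpha)$ if $\|x^*\|_*=1$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ Let $k,l\in C(x^*,\beta)$, $T:=\|k\|+\|l\|$ and $c\in\Sp_\alpha(k,l)$. Then $\|c\|\le T$, and
$$x^*(c)\ge\beta T-\alpha(T-\|c\|)\ge\beta\|c\| .$$
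Strong convexity is preserved by intersections.

$2^\circ$ The function $q:=\dist(\cdot,L)$ is sublinear. Let $a,b\in L_\alpha$ and $x:=a+b$. If $x\in L_\alpha$, then \eqref{eq:weak} is clear. Otherwise, given $\theta\in(0,1)$, choose $y\in L$ with $\theta\|x-y\|\le q(x)$. Some $c\in[x,y]$ satisfies $q(c)=\alpha\|c\|$, and convexity gives $q(c)\le q(x)-\theta\|x-c\|$. Hence
$$\theta N_{L_\alpha}(x)\le q(x)\le\alpha(\|a\|+\|b\|).$$
Let $\theta\uparrow1$. For the last assertion take $L=\{x\mid x^*(x)\le0\}$.
\end{proof}

A closed $\alpha$-weakly convex cone need not be weakly closed. The next lemma compensates for this.

\begin{lemma}\label{lem:attain}
If $E$ is reflexive and $A$ is a closed, $\alpha$-weakly convex cone, then the infimum defining $N_A(x)$ is attained for every $x\in E$.
\end{lemma}

\begin{proof}
The set $M:=\{c\in E\mid\|x-c\|+N_A(c)\le N_A(x)\}$ is closed, convex and bounded, and it contains $x$. Let $c_0$ minimize the continuous convex function $N_A$ on $M$.

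Choose $a_n\in A$ with $\|c_0-a_n\|+\alpha\|a_n\|\to N_A(c_0)$. After passing to a subsequence, $a_n\rightharpoonup a\in E$ and $\|c_0-a_n\|\to s$. Weak lower semicontinuity gives
$$\|c_0-a\|\le s\qquad\text{and}\qquad N_A(a)\le N_A(c_0)-s .$$
Thus $a\in M$, and the minimality of $c_0$ forces $s=0$. Hence $c_0\in A$, and $\|x-c_0\|+\alpha\|c_0\|\le N_A(x)$.
\end{proof}

The following test cones will give the converse results.

\begin{lemma}\label{lem:test}
Let $A$ be a nonzero cone, and let $x\in E$ and $t\in\R$ satisfy $\alpha\|x\|<t<N_A(x)$. Put
$$D:=\{y^*\in\B^*\mid y^*(x)\ge t\},\qquad K:=\bigcap_{y^*\in D}C(y^*,\alpha).$$
Then $D\neq\emptyset$, $Q(x,t)\subseteq K$, $K\in\KK_\alpha$ and $d(K,A)>0$.
\end{lemma}

\begin{proof}
We have $\|x\|>t>0$, so $j_x\in D$. For $c\in Q(x,t)$ and $y^*\in D$,
$$y^*(c)\ge t-\|x-c\|\ge\alpha\|c\| .$$
Thus $0\neq x\in Q(x,t)\subseteq K$. The cone $K$ is closed, and it is $\alpha$-strongly convex by Lemma~\ref{lem:examples}.

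Fix $t'\in(t,N_A(x))$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)t'-\varepsilon\|x\|\ge t$. If $y^*\in\B^*$, $y^*(x)\ge t'$ and $k\in B_K$, then $(1-\varepsilon)y^*-\varepsilon j_k\in D$. Evaluating this functional at $k$ gives
\begin{equation}\label{eq:margin}
y^*(k)\ge\alpha+\varepsilon .
\end{equation}
The choice $y^*=j_x$ shows that $m(K)>\alpha$.

Now fix $k\in B_K$. The function $N_{\R_+k}$ is sublinear, so there is a linear $y^*\le N_{\R_+k}$ with equality at $x$. It satisfies $y^*\in\B^*$ and $y^*(k)\le\alpha$. By \eqref{eq:margin}, $N_{\R_+k}(x)<t'$. Hence $\|x-sk\|+\alpha s<t'$ for some $s\geq0$, and necessarily $0<s\le2\|x\|$. The function $c\mapsto\|x-c\|+\alpha\|c\|$ is $2$-Lipschitz, so $2\dist(sk,A)\ge N_A(x)-t'$. Therefore
$$\dist(k,A)\ge\frac{N_A(x)-t'}{4\|x\|},$$
and this bound does not depend on $k$.
\end{proof}

\section{Cone Separation Theorems in Real Normed Spaces}\label{sec:main}

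\subsection{The Separation Theorem}

\begin{theorem}\label{th:main}
Let $K$ be a nonzero $\alpha$-strongly convex cone and $A$ a nonzero $\alpha$-weakly convex cone in a real normed space $E$.
\begin{itemize}
\item[$1^\circ$] If $\alpha>0$ and $A\cap\inte K=\emptyset$, then there is $x^*$ with $\alpha\le\|x^*\|_*\le1$ such that
$$x^*(k)\ge\alpha\|k\|\ \text{ for }k\in K,\qquad x^*(a)\le\alpha\|a\|\ \text{ for }a\in A .$$
\item[$2^\circ$] A functional $x^*$ of norm one with \eqref{eq:sep} exists if and only if $m(K)>\alpha$ and $d(K,A)>0$. In this case it can be chosen so that
$$\inf_{k\in B_K}x^*(k)\ge\alpha+(m(K)-\alpha)\,d(K,A).$$
\item[$3^\circ$] If $E$ is reflexive and $K,A$ are closed, then such a functional exists if and only if $m(K)>\alpha$ and $K\cap A=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:QK}
Q(x,\alpha)\subseteq K\qquad\text{for all }x\in S_K .
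\end{equation}
Apply Proposition~\ref{prop:sand} to $A$ and $\Gamma:=S_K\times\{\alpha\}$, so that $\gamma=\inf_{S_K}N_A-\alpha$. Since $N_A$ is positively homogeneous, $x^*+r\le N_A$ implies $r\le0$ and $x^*\le N_A$. We obtain $x^*\in\B^*$ with
\begin{equation}\label{eq:xstar}
x^*\ge\alpha+\gamma\ \text{ on }B_K,\qquad x^*\le\alpha\ \text{ on }B_A .
\end{equation}

$1^\circ$ If $N_A(x)<\alpha$ for some $x\in S_K$, then $A$ meets the interior of $Q(x,\alpha)$. By \eqref{eq:QK} it then meets $\inte K$. Hence $\gamma\ge0$, and \eqref{eq:xstar} gives the assertion.

$2^\circ$ Necessity is contained in Lemma~\ref{lem:easy}. Conversely, let $m:=m(K)>\alpha$ and $d:=d(K,A)>0$. For $x\in S_K$ and $c\in Q(x,\alpha)$,
$$m\le\|x-c\|+\|c\|\le\alpha+(1-\alpha)\|c\| .$$
Since $c\in K$ by \eqref{eq:QK}, it follows that
$$\dist(c,A)\ge\|c\|\,d\ge\frac{(m-\alpha)d}{1-\alpha}.$$
Now \eqref{eq:dist} gives $\gamma\ge(m-\alpha)d$. Taking $c=x$ shows that $\dist(S_K,A)>0$, so $\|x^*\|_*=1$ by Proposition~\ref{prop:sand}.

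$3^\circ$ Necessity is clear. Let $m(K)>\alpha$ and $K\cap A=\{0\}$. The function $N_A$ attains its minimum $\alpha+\gamma$ on the weakly compact set $\cl S_K$, say at $x$.

Suppose that $\gamma\le0$. By Lemma~\ref{lem:attain} there is $a\in A\cap Q(x,\alpha)$. Since $\|x\|>\alpha$, we have $a\ne0$. Choose $x_n\in S_K$ with $x_n\to x$. By \eqref{eq:dist}, $\dist(a,Q(x_n,\alpha))\to0$. Then \eqref{eq:QK} gives $a\in\cl K=K$, a contradiction.

Thus $\gamma>0$. By \eqref{eq:xstar} and Lemma~\ref{lem:easy}, $d(K,A)>0$, and $2^\circ$ applies.
\end{proof}

\begin{remark}[related to the work \cite{GKT}]
For $\alpha=0$, the conditions in $3^\circ$ read $0\notin\cl S_K$ and $K\cap A=\{0\}$. These are the conditions of \cite[Th.~5.3]{GKT} for a closed convex cone $A$. For $\alpha>0$, the cone $A$ need be neither convex nor weakly closed. Assertions $1^\circ$ and $2^\circ$ use no completeness, closedness or compactness.
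\end{remark}

\begin{remark}[related to the work \cite{Kas}]
Let $E$ be reflexive and ordered by $K\in\KK_\alpha$. Let $\bar y\in Y\subseteq E$, and assume that $A:=\cl(\R_+(\bar y-Y))$ is nonzero and $\alpha$-weakly convex. By $3^\circ$, the proper efficiency condition $A\cap K=\{0\}$ holds if and only if $\bar y$ is the unique minimizer on $Y$ of
$$y\mapsto x^*(y-\bar y)+\beta\|y-\bar y\|$$
for some pair with $\inf_{B_K}x^*>\beta>0$. These pairs form the algebraic interior of the augmented dual cone of $K$ \cite[Th.~3.2]{GKT}. For such problems, conic scalarization is therefore exact without assuming \eqref{eq:hulls}.
\end{remark}

\begin{example}
Strict separation can fail when $m(K)=\alpha$. In $\ell_\infty^3$ take $\alpha=\frac12$ and
$$K:=\{x\mid \min\{x_1,x_2\}\ge\tfrac12\|x\|\},\qquad A:=\R_+e_1\cup\R_+e_2 .$$
The cone $K$ is $\alpha$-strongly convex by Lemma~\ref{lem:examples}. For $s\ge t\ge0$ we have $(s-t)e_1\in\Sp_\alpha(se_1,te_2)$, so by symmetry $A$ is $\alpha$-weakly convex. Clearly $d(K,A)>0$. But $(\frac12,\frac12,0)$ is the midpoint of $e_1,e_2\in B_A$ and also of $(\frac12,\frac12,\pm1)\in B_K$. Hence no Bishop--Phelps cone strictly separates $K$ from $A$.
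\end{example}

\subsection{Necessity of the Convexity Conditions}

The next theorem shows that the separation problem itself forces both definitions. Its last assertion is the analogue of describing half-spaces as convex sets with convex complement.

\begin{theorem}\label{th:exact}
Let $E$ be a real normed space.
\begin{itemize}
\item[$1^\circ$] For a nonzero cone $A$, the following are equivalent:
\begin{itemize}
\item[a)] $A$ is $\alpha$-weakly convex.
\item[b)] For every $K\in\KK_\alpha$ with $d(K,A)>0$, some $x^*$ of norm one satisfies \eqref{eq:sep}.
\item[c)] For every such $K$ there are $x^*$ of norm one and $\beta\in[0,\alpha]$ with $K\subseteq C(x^*,\beta)$ and $A\cap C_>(x^*,\beta)=\emptyset$.
\end{itemize}
\item[$2^\circ$] For a closed nonzero cone $K$ with $m(K)>\alpha$, the following are equivalent:
\begin{itemize}
\item[a)] $K$ is $\alpha$-strongly convex.
\item[b)] For every nonzero $\alpha$-weakly convex cone $A$ with $d(K,A)>0$, some $x^*$ of norm one satisfies \eqref{eq:sep}.
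\item[c)] $K$ is an intersection of cones $C(x^*,\alpha)$ with $\|x^*\|_*=1$.
\end{itemize}
\item[$3^\circ$] Let $\alpha>0$, and let $K\ne E$ be a closed cone with nonempty interior. Then $K=C(x^*,\alpha)$ for some $x^*$ of norm one if and only if $K$ is $\alpha$-strongly convex and $E\setminus\inte K$ is $\alpha$-weakly convex.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$ Theorem~\ref{th:main} gives a)$\,\Rightarrow\,$b), and b)$\,\Rightarrow\,$c) is trivial. Suppose that c) holds and a) fails. By \eqref{eq:weak} there are $a,b\in A$ and $t\in\R$ with
$$\alpha T<t<N_A(x),\qquad\text{where }x:=a+b,\quad T:=\|a\|+\|b\| .$$
Apply c) to the cone $K$ of Lemma~\ref{lem:test}. The resulting pair satisfies $x^*(x)\le\beta T$.

Let $v$ be a unit vector with $\theta:=x^*(v)>0$. Choose $s>0$ such that $c:=x-sv$ satisfies $s+\alpha\|c\|=t$. Then $c\in Q(x,t)\subseteq K$, so $\beta\|c\|\le x^*(c)\le\beta T-\theta s$. Hence
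$$0<\theta s\le\beta(T-\|c\|)\le\alpha(T-\|c\|).$$
It follows that $\theta t\le\theta s+\alpha\|c\|\le\alpha T$. This is impossible for $\theta$ close to $1$.

$2^\circ$ Theorem~\ref{th:main} gives a)$\,\Rightarrow\,$b), and Lemma~\ref{lem:examples} gives c)$\,\Rightarrow\,$a). Assume b) and let $a\notin K$. Choose $k\in B_K$ and $\varepsilon>0$ with $a':=a+\varepsilon k\notin K$. As $K$ is closed, $d(K,\R_+a')>0$. The functional given by b) for this ray satisfies $K\subseteq C(x^*,\alpha)$ and
$$x^*(a)\le\alpha\|a'\|-\varepsilon x^*(k)<\alpha\|a\| .$$
This proves c).

$3^\circ$ Necessity is Lemma~\ref{lem:examples}. For sufficiency put $A:=E\setminus\inte K$. Theorem~\ref{th:main}~($1^\circ$) gives $x^*\in\B^*$ with
$$C_>(x^*,\alpha)\subseteq K\subseteq C(x^*,\alpha).$$
It remains to show that $\|x^*\|_*=1$. Apply Theorem~\ref{th:main}~($2^\circ$) to $A$ and a ray through an interior point of $K$. This gives $y^*$ of norm one with $C_>(y^*,\alpha)\subseteq K$. Any $v$ with $\|v\|<1$ and $y^*(v)>\alpha$ is a convex combination of two unit vectors in $v+\ker y^*$. These lie in $B_K$, so $x^*(v)\ge\alpha$. Since $\|v\|$ can be arbitrarily close to $\alpha$, we get $\|x^*\|_*=1$.
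\end{proof}

\subsection{Separation by Bishop--Phelps Cones with Arbitrary Parameter}

If the separating cone is allowed to be narrower, further cones $A$ have the separation property. The complement of any open Bishop--Phelps cone is an example. For locally uniformly rotund norms, holes of this kind are the only new possibility.

\begin{theorem}\label{th:class}
Assume that the norm of $E$ is locally uniformly rotund. For a closed nonzero cone $A$, the following are equivalent:
\begin{itemize}
\item[$1^\circ$] Every $K\in\KK_\alpha$ with $d(K,A)>0$ is strictly separated from $A$ by some Bishop--Phelps cone.
\item[$2^\circ$] $A=A_0\setminus\bigcup_{i\in I}G_i$, where $A_0$ is a closed $\alpha$-weakly convex cone and the $G_i\subseteq A_0$ are pairwise disjoint open Bishop--Phelps cones. The cases $A_0=E$ and $I=\emptyset$ are allowed.
\end{itemize}
The implication $2^\circ\Rightarrow1^\circ$ holds for every norm.
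\end{theorem}

\begin{proof}
We first record an estimate. Let $\|x^*\|_*=1$ and $\beta\in[0,1)$, and suppose that $C(x^*,\beta)$ contains the ball $p+\rho\B$. Testing the points $p-\rho v$ with $\|v\|=1$ and $x^*(v)\to1$ gives
\begin{equation}\label{eq:ball}
x^*(p)-\beta\|p\|\ge(1-\beta)\rho .
\end{equation}

$2^\circ\Rightarrow1^\circ$. The set $E\setminus A$ is the disjoint union of the open sets $E\setminus A_0$ and $G_i$. The convex set $K\setminus\{0\}$ lies in one of them, say $O$. Since $\bd O\subseteq A$, we have $d(K,E\setminus O)\ge d(K,A)>0$.

If $O=E\setminus A_0$, apply Theorem~\ref{th:main} to $K$ and $A_0$. If $O=C_>(x^*,\beta)$ with $\|x^*\|_*=1$, then $\inf_{B_K}x^*>\beta\ge\sup_{B_A}x^*$ by \eqref{eq:ball}. In both cases Lemma~\ref{lem:easy} gives strict separation.

$1^\circ\Rightarrow2^\circ$. Let $\mathcal G$ be the family of all sets $C_>(x^*,\beta)$ with $\|x^*\|_*=1$ and $\beta\in[0,1)$ that miss $A$.

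\emph{Step 1. Let an open convex set $O$ be the union of a chain of sets $O_i$, one of which has nonempty interior. If each $O_i$ lies in a member of $\mathcal G$, then so does $O$.}

We may assume that all $O_i$ contain a ball $p+\rho\B$ with $\rho>0$. Let $O_i\subseteq C_>(x_i^*,\beta_i)\in\mathcal G$ and $\varphi_i:=x_i^*-\beta_i\|\cdot\|$. Choose $u\in\rho\B$ linearly independent of $p$. By strict convexity,
$$\tau:=\tfrac12(\|p+u\|+\|p-u\|)-\|p\|>0 .$$
From $\varphi_i(p\pm u)>0$ we get $\varphi_i(p)\ge\beta_i\tau$. Together with \eqref{eq:ball}, this gives $\varphi_i(p)\ge\frac12\min\{\tau,\rho\}$.

By weak$^*$ compactness of $\B^*$, a subnet of $(\varphi_i)$ converges pointwise to some $\varphi=x^*-\beta\|\cdot\|$ with $\beta\geq0$. We have $\varphi\le0$ on $A$, $\varphi\ge0$ on $O$, and $\varphi(p)>0$. In particular $\|x^*\|_*>\beta$. Since $\varphi$ is concave and $O$ is open, $\varphi>0$ on $O$. After normalization, $\{\varphi>0\}$ is the required member of $\mathcal G$.

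By Step 1 and Zorn's lemma, each member of $\mathcal G$ lies in a maximal one.

\emph{Step 2. If $G=C_>(x^*,\beta)$ is maximal in $\mathcal G$, with $\|x^*\|_*=1$ and $\beta>\alpha$, then $\bd G\subseteq A$.}

Suppose that a unit vector $z\in\bd G$ does not belong to $A$. Put
$$\varepsilon:=\tfrac12\dist(z,A),\qquad F:=\{e\in E\mid\|e\|=1,\ x^*(e)=\beta,\ \|e-z\|\ge\varepsilon\}.$$
Choose $\lambda>\alpha/\beta$ so close to $\alpha/\beta$ that $\kappa:=\lambda\beta-\alpha>0$ satisfies $\lambda+\kappa\le1$. For $e\in F$, the functional $y_e^*:=\lambda x^*-\kappa j_e$ belongs to $\B^*$, and
\begin{equation}\label{eq:pencil}
y_e^*-\alpha\|\cdot\|=\lambda\,(x^*-\beta\|\cdot\|)+\kappa\,(\|\cdot\|-j_e).
\end{equation}
For $\eta\in(0,\beta-\alpha)$ define, with $\inf\emptyset=+\infty$,
$$h:=\min\Big\{x^*-(\beta-\eta)\|\cdot\|,\ \inf_{e\in F}\big(y_e^*-\alpha\|\cdot\|\big)\Big\},\qquad O:=\{h>0\}.$$
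The function $h$ is concave, positively homogeneous and $2$-Lipschitz. By \eqref{eq:pencil}, $G\subseteq O$ and $F\cap O=\emptyset$. Since $1+j_e(z)\le\|e+z\|$, local uniform rotundity gives $\inf_{e\in F}(1-j_e(z))>0$. Hence $z\in O$.

We claim that $O\cap A=\emptyset$ for small $\eta$. Fix $p$ with $x^*(p)=\beta$ and $\|p\|<1$, so that $p\in G$. Let $w\in O\setminus G$, scaled so that $x^*(w)=\beta$. Then
$$1\le\|w\|<\beta/(\beta-\eta).$$
The segment $[w,p]\subseteq O$ contains a unit vector $e=(1-s)w+sp$. Since $e\notin F$, we have $\|e-z\|<\varepsilon$. Convexity of the norm gives
$$s\le\frac{\|w\|-1}{1-\|p\|}.$$
So for small $\eta$, independently of $w$, we have $\|w-e\|=s\|w-p\|<\varepsilon$. Then $\|w-z\|<2\varepsilon$, and $w\notin A$. This proves the claim. Fix such an $\eta$.

For small $\delta>0$, the cone $K_\delta:=\{h\ge\delta\|\cdot\|\}$ has nonempty interior. It belongs to $\KK_\alpha$ by Lemma~\ref{lem:examples} and because $\beta-\eta>\alpha$. Since $h\le0$ on $A$, we have $d(K_\delta,A)\ge\delta/2$. By $1^\circ$, the set $K_\delta\setminus\{0\}$ lies in a member of $\mathcal G$. These sets increase to $O$ as $\delta\downarrow0$. By Step 1, some member of $\mathcal G$ contains $O\supseteq G\cup\{z\}$. This contradicts the maximality of $G$.

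\emph{Step 3. Filling the holes.}

Let $(G_i)_{i\in I}$ be the connected components of $E\setminus A$ that are open Bishop--Phelps cones, and put $A_0:=A\cup\bigcup_iG_i$. This cone is closed, since its complement is a union of components of the open set $E\setminus A$.

Let $K\in\KK_\alpha$ with $d(K,A_0)>0$. By $1^\circ$, the set $K\setminus\{0\}$ lies in a maximal member $G=C_>(x^*,\beta)$ of $\mathcal G$, with $\|x^*\|_*=1$. The set $G$ is connected, misses $A$ and meets $E\setminus A_0$. Hence $G\cap A_0=\emptyset$.

If $\beta>\alpha$, then by Step 2 the set $G$ would be one of the $G_i$, which is impossible. So $\beta\le\alpha$. Thus $A_0$ satisfies condition c) of Theorem~\ref{th:exact}~($1^\circ$) and is $\alpha$-weakly convex.
\end{proof}

\begin{remark}[related to the work \cite{Ban}]
In Euclidean geometry, sets with disjoint round holes also occur in Banchoff's study of the spherical two-piece property, which is a connectedness condition.
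\end{remark}

\section{Criteria for Strong and Weak Convexity}\label{sec:crit}

For closed, convex, pointed cones in dimension at least three, strong convexity can be checked locally. This is a counterpart of Blaschke's rolling theorem \cite{Bla}, and it needs no smoothness of the cone or of the norm.

\begin{theorem}\label{th:local}
Let $\dim E\ge3$ and $\alpha>0$, and let $K$ be a nonzero closed convex cone with $K\cap(-K)=\{0\}$. The following are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ is $\alpha$-strongly convex.
\item[$2^\circ$] For each nonzero $z\in\bd K$ there is $x^*\in\B^*$ with $x^*(z)=\alpha\|z\|$ and $K\subseteq C(x^*,\alpha)$.
\item[$3^\circ$] For each nonzero $z\in\bd K$ there are $x^*\in\B^*$ and a neighbourhood $V$ of $z$ with $x^*(z)=\alpha\|z\|$ and $K\cap V\subseteq C(x^*,\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main}~($1^\circ$) with $A=\R_+z$ gives $1^\circ\Rightarrow2^\circ$, and $2^\circ\Rightarrow3^\circ$ is trivial.

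Assume $3^\circ$. Let $k,l\in K\setminus\{0\}$, and put $x_s:=(1-s)k+sl$ and $t:=\frac\alpha2(\|k\|+\|l\|)$. We must show that $Q(x_{1/2},t)\subseteq K$. This set either equals $\{x_{1/2}\}$ or is convex with nonempty interior. Since $K$ is closed and $\dim E\ge3$, it suffices to consider its points of the form
$$c=x_{1/2}-\mu v,\qquad \mu>0,\quad\|v\|=1,\quad v\notin\operatorname{span}\{k,l\}.$$
If $-v\in K$, then $c\in K$. Otherwise the function
$$\nu(s):=\max\{r\ge0\mid x_s-rv\in K\},\qquad s\in[0,1],$$
is finite, concave and upper semicontinuous, hence continuous. The points $z_s:=x_s-\nu(s)v$ lie in $\bd K$. They are nonzero because $x_s\ne0$ and $v\notin\operatorname{span}\{k,l\}$.

Put $u(s):=\nu(s)+\alpha\|z_s\|$. Given $s_0\in(0,1)$, apply $3^\circ$ at $z_{s_0}$. For $s$ near $s_0$ we obtain
\begin{equation}\label{eq:major}
u(s)\le x^*(x_s)+(1-x^*(v))\,\nu(s),
\end{equation}
with equality at $s_0$. The right-hand side is concave in $s$.

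We claim that $u(\frac12)\ge\frac12(u(0)+u(1))$. Otherwise, for small $\varepsilon>0$, the function
$$u(s)-(1-s)u(0)-s\,u(1)+\varepsilon s(1-s)$$
attains its minimum at some $s_0\in(0,1)$. Replacing the term $u(s)$ by the right-hand side of \eqref{eq:major} gives a strictly concave function with a local minimum at $s_0$. This is impossible.

Since $u(0)\ge\alpha\|k\|$ and $u(1)\ge\alpha\|l\|$, the claim yields
$$\nu(\tfrac12)+\alpha\|x_{1/2}-\nu(\tfrac12)v\|\ \ge\ t\ \ge\ \mu+\alpha\|x_{1/2}-\mu v\| .$$
The function $r\mapsto r+\alpha\|x_{1/2}-rv\|$ is strictly increasing. Hence $\mu\le\nu(\frac12)$, and $c\in K$.
\end{proof}

For weak convexity we have counterparts of the descriptions of sets of positive reach by unique nearest points and by tangent cones (Federer \cite{Fed}; see also \cite{CSW}). Put $\sigma_A(x^*):=\sup_{S_A^0}x^*$. Let $T(A,a)$ be the Bouligand tangent cone, and let $\|\cdot\|'(a;h)$ be the one-sided directional derivative of the norm.

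\begin{theorem}\label{th:crit}
Let $A$ be a nonzero cone, and put $W:=\{x^*\in\B^*\mid\sigma_A(x^*)>\alpha\}$.
\begin{itemize}
\item[$1^\circ$] $A$ is $\alpha$-weakly convex if and only if $\dist(x_n,A)\to0$ whenever $x^*\in W$, $x_n\in S_A^0$ and $x^*(x_n)\to\sigma_A(x^*)$.
\item[$2^\circ$] Let $E$ be reflexive and $A$ weakly closed. Then $A$ is $\alpha$-weakly convex if and only if, for each $x^*\in W$, the maximizers of $x^*$ on $B_A$ form a convex set.
\item[$3^\circ$] Let $E$ be complete and $A$ closed. Then $A$ is $\alpha$-weakly convex provided that
$$\inf_{h\in T(A,a)}\big(\|b-h\|+\alpha\|\cdot\|'(a;h)\big)\le\alpha\|b\|\qquad\text{for all }a,b\in A .$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity in $1^\circ$ and $2^\circ$.} Let $A$ be $\alpha$-weakly convex, $x^*\in W$, $\sigma:=\sigma_A(x^*)$ and $x\in S_A^0$. By convexity, $N_A(x)\le\alpha$. For $c\in A$ we have $x^*(x)\le\|x-c\|+\sigma\|c\|$, and hence
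$$\alpha x^*(x)+(\sigma-\alpha)\|x-c\|\le\sigma\big(\|x-c\|+\alpha\|c\|\big).$$
Taking infima over $c$ gives
$$(\sigma-\alpha)\dist(x,A)\le\alpha\,(\sigma-x^*(x)).$$
This implies both conditions.

\emph{Sufficiency in $1^\circ$ and $2^\circ$.} Suppose that $\alpha(\|a\|+\|b\|)<t<N_A(a+b)$ for some $a,b\in A$. Take $D$ and $K$ from Lemma~\ref{lem:test} for the point $a+b$. Each $y^*\in D$ exceeds $\alpha\|\cdot\|$ at $a$ or at $b$, so $D\subseteq W$. By the minimax theorem there are $x^*\in D$ and $x_n\in S_A^0$ with
$$\min_{y^*\in D}y^*(x_n)\to\sigma_A(x^*)>\alpha .$$
In particular, $x^*(x_n)\to\sigma_A(x^*)$.

Under the condition in $1^\circ$ there are $a_n\in A$ with $\|a_n-x_n\|\to0$. Then $a_n\in K\setminus\{0\}$ for large $n$, contradicting $d(K,A)>0$.

In the setting of $2^\circ$, let $\bar x$ be a weak cluster point of $(x_n)$. It belongs to $K\setminus\{0\}$ and to the face of $\cl S_A^0=\cl\conv(A\cap\B)$ exposed by $x^*$. By Milman's theorem, the extreme points of this face are maximizers of $x^*$ on the weakly compact set $A\cap\B$. These are exactly the maximizers on $B_A$, so they form a weakly compact convex set. By the Krein--Milman theorem this set contains $\bar x$, again contradicting $d(K,A)>0$.

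$3^\circ$ Fix $a,b\in A$ and $\eta>0$. Put $M:=(2\|b\|+\eta)/(1-\alpha)$ and choose $\varepsilon>0$ with $\varepsilon(1+M)<\eta/2$. On $A\times[0,1]$, with the sum metric, apply Ekeland's principle to
$$\Phi(c,t):=\|a+tb-c\|+\alpha\|c\|-t(\alpha\|b\|+\eta),$$
starting at $(a,0)$. Let $(c,t)$ be the resulting point.

Suppose that $t<1$. Choose $h\in T(A,c)$ with $\|b-h\|+\alpha\|\cdot\|'(c;h)\le\alpha\|b\|+\eta/2$. Then $\|h\|\le M$. There are $s_n\downarrow0$ and $h_n\to h$ with $c+s_nh_n\in A$, and
$$\Phi(c+s_nh_n,t+s_n)\le\Phi(c,t)-s_n\eta/2+o(s_n).$$
This contradicts the choice of $\varepsilon$. So $t=1$, and $\Phi(c,1)\le\alpha\|a\|$ gives $N_A(a+b)\le\alpha(\|a\|+\|b\|)+\eta$. Letting $\eta\downarrow0$ proves \eqref{eq:weak}.
\end{proof}

\begin{example}
Let $1<p<\infty$ and $\frac1p+\frac1q=1$. Let $E$ be the Schatten $p$-class on real $\ell_2$, and let $A$ be the cone of operators of rank at most one. It is weakly closed, being defined by the vanishing of all $2\times2$ minors.

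For a functional $x^*$, identified with an operator in the Schatten $q$-class, $\sigma_A(x^*)$ is the largest singular value. If $x^*\in\B^*$ and this value exceeds $2^{-1/q}$, then it is simple, and the maximizer on $B_A$ is unique. A rank-two operator with both singular values equal to $2^{-1/q}$ has a nonconvex set of maximizers. By Theorem~\ref{th:crit}~($2^\circ$), $A$ is $\alpha$-weakly convex if and only if $\alpha\ge2^{-1/q}$.

For these $\alpha$, every $K\in\KK_\alpha$ that contains no operator of rank one is strictly separated from $A$ by a Bishop--Phelps cone. No hyperplane separates the two cones, since $\cl\conv A=E$.
\end{example}

\section{Conclusions}\label{sec:concl}

Separation by Bishop--Phelps cones obeys a theorem of the same form as the Hahn--Banach theorem in every real normed space. Each cone satisfies a condition on pairs of its own points. The remaining requirements, $d(K,A)>0$ and $m(K)>\alpha$, are necessary for \eqref{eq:sep}, and neither convexity condition can be relaxed. The proofs rest on
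\begin{itemize}
\item the passage from two points to finitely many points (Lemma~\ref{lem:key}),
\item the convexity of the envelope $N_A$ (Lemma~\ref{lem:env}),
\item the test cones of Lemma~\ref{lem:test}.
\end{itemize}

Local uniform rotundity is used only for the implication $1^\circ\Rightarrow2^\circ$ of Theorem~\ref{th:class}. We do not know whether that implication holds for every norm.

\end{document}
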